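# Noise stability of deep networks from their path-norm: spectra, parities and agnostic learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much a ReLU network of bounded path-norm can oscillate in high dimension, whatever its depth and width, with biases, skip connections and pooling by order statistics. The main tool is a contraction inequality for the drift of a Markov chain. Under Gaussian and product distributions, it shows that the spectral tail of such a network obeys the same optimal bound as that of a single neuron.

Three questions are settled as a consequence. The smallest path-norm of a parity on $s$ bits, over all architectures, is $\Theta(s)$, and it is exactly $s$ in a data-dependent normalization. Networks of path-norm $r$ are agnostically learnable to accuracy $\varepsilon$ in time $d^{O((r/\varepsilon)\log(1/\varepsilon))}$, whereas statistical query algorithms need $d^{\Omega(r/\varepsilon)}$. Finally, minimum-norm interpolation needs $d^3$ samples, up to logarithms, to learn the parity of $d$ bits, and no architecture lowers this exponent.

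## 1 Introduction

Knowing which functions a network can compute with small weights matters both for describing the inductive bias of norm regularization and for assessing the cost of learning.

With one hidden layer, a network of small norm is a mixture of single neurons, and it inherits their regularity. This gives the decay of its Hermite spectrum, and it shows that the parity of $d$ bits has norm $\Theta(d)$ (Ardeshir et al., 2023).

Deep networks are not such mixtures, and composition can create oscillations at an exponential rate (Telgarsky, 2016). To the best of our knowledge, the only dimension-free control of their spectrum comes from Lipschitz continuity. It leaves polynomial gaps with the shallow case, see Table 1. For instance, it does not rule out that a deep network computes parity with norm $\sqrt d$. Even with one hidden layer, the number of samples that minimum-norm interpolation needs to learn parity was only located between roughly $d^2$ and $d^3$ (Ardeshir et al., 2023).

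*The purpose of this work is to close these gaps for all architectures at once.* First, **it bounds the drift of a network as if the network were linear**. If $X$ and $X'$ have the same law, then
$$\mathbb E\big|f(X)-\mathbb E[f(X')\mid X]\big|\le\sum_u\Phi_u\,\mathbb E\big|\langle w_u,\,X-\mathbb E[X'\mid X]\rangle\big|,$$
where the $w_u$ are the first-layer weight vectors and $\Phi_u$ is the total absolute weight of the paths from $u$ to the output. A Lipschitz argument has the step $X-X'$ on the right-hand side. For noise of rate $\delta$, the step has size $\sqrt\delta$ while its conditional mean has size $\delta$.

Second, **it derives the optimal spectral decay, and a nearly optimal agnostic learning time**, under Gaussian and product distributions.

Third, **it finds the path-norm of parities, and the sample complexity of learning them by minimum-norm interpolation**. The resulting lower bound $\tilde\Omega(d^3)$ improves on the earlier one even for one hidden layer.

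**Table 1.** Bounds up to universal constants, for path-norm $r$ (Definition 2.2). Here $f^{\ge m}$ is the part of $f$ of degree at least $m$, and SQ stands for statistical query.

| | Architecture | $\lVert f^{\ge m}\rVert_2$ | Exponent of $d$ in learning time | Norm of an $s$-parity |
|---|---|---|---|---|
| Lipschitz argument (classical) | any | $r\,m^{-1/2}$ | at most $(r/\varepsilon)^2$ | at least $\sqrt s$ |
| Hermite expansion; Diakonikolas et al. (2021) | one neuron, $r=1$ | $m^{-3/4}$ | at least $1/\varepsilon$ (SQ) | |
| Ardeshir et al. (2023) | one hidden layer | | | $s$ |
| Here | any DAG, with biases and pooling | $r\,m^{-3/4}$ | at most $\frac r\varepsilon\log\frac1\varepsilon$, at least $\frac r\varepsilon$ (SQ) | $s$ |

**Paper structure.** Section 2 sets up the model. Section 3 states the noise-stability bound, sketches its proof and applies it to learning. Section 4 treats parities. Complete proofs are in Appendices A to F, and Appendix G discusses related works.

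## 2 Network model and path-norms

### 2.1 A model with pooling and skip connections

We use the DAG model of Gonon et al. (2024), with the linear part of the first layer moved into the source neurons.

**Definition 2.1.** A *network* is a finite directed acyclic graph with one output neuron, real weights $\theta^{u\to v}$ on its edges, and arbitrary real biases. Each neuron computes a function on $\mathbb R^d$, denoted by the same letter.

- A *source* $u$ has no antecedent and computes $u(x)=\langle w_u,x\rangle+b_u$.
- An *identity* or *ReLU* neuron computes $v=\rho_v\big(b_v+\sum_{u\to v}\theta^{u\to v}u\big)$, with $\rho_v\in\{\mathrm{id},\mathrm{ReLU}\}$.
- A *$k$-max-pooling* neuron computes the $k$-th largest of the numbers $(b_{u,v}+\theta^{u\to v}u)_{u\to v}$.

The function computed by the output neuron is denoted $f$. The *depth* is the largest number of ReLU or pooling neurons on a path.

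This covers convolutions, residual connections, sorting activations, and average, max and median pooling. A network with *one hidden layer* is one of the form $c+\sum_ja_j\mathrm{ReLU}(\langle w_j,x\rangle+b_j)$.

### 2.2 Path-norms and noise

Throughout, $X$ has a law $\mu$ with finite second moments, $\|\cdot\|_q$ is the norm of $L^q(\mu)$, and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes universal constants.

**Definition 2.2.** For a source $u$, let $\Phi_u$ be the sum, over all paths from $u$ to the output, of the product of the absolute weights along the path. For $q\in\{1,2\}$, define
$$r_q:=\sum_{u\text{ source}}\Phi_u\,\|u-\mathbb Eu\|_q .$$

Biases are not counted, and $r_1\le r_2$.

**These path-norms are below the usual norms.** If $\mu$ has identity covariance, then $r_2=\sum_u\Phi_u|w_u|$. With one hidden layer, this is the usual cost $\sum_j|a_j||w_j|$ induced by weight decay. In general it is at most the $L^1$ path-norm of Neyshabur et al. (2015). For a layered ReLU network it is also at most the product of the Frobenius norms, by Cauchy–Schwarz. Our upper bounds therefore hold for these norms too.

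**Clipping is free.** The projection onto $[-1,1]$ is $\mathrm{clip}(t)=1-\mathrm{ReLU}(2-\mathrm{ReLU}(t+1))$. Hence $\mathrm{clip}\circ f$ is a network with the same path-norms as $f$.

**Noise and degree.** Let $\delta\in(0,1]$, and let $\tilde X$ be an independent copy of $X$. We consider two settings.

- *Gaussian setting:* $\mu$ is Gaussian with mean $a$, and $X'=a+(1-\delta)(X-a)+\sqrt{1-(1-\delta)^2}\,(\tilde X-a)$.
- *Product setting:* the coordinates of $X$ are independent, and $X'$ is obtained by replacing each $X_i$ by $\tilde X_i$, independently with probability $\delta$.

Set $T_\delta h(x):=\mathbb E[h(X')\mid X=x]$. Every $h\in L^2(\mu)$ has an orthogonal decomposition $h=\sum_{j\ge0}h_j$ with $T_\delta h_j=(1-\delta)^jh_j$. It is the Hermite decomposition in the first setting and the Efron–Stein decomposition in the second (O'Donnell, 2014, Chapters 8 and 11). We call $j$ the degree, and write $h^{\ge m}:=\sum_{j\ge m}h_j$. Centered linear forms have degree one. For Gaussian or binary coordinates, this is the usual polynomial degree.

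## 3 Noise-stability bound

### 3.1 Main result

The first statement needs neither independence nor reversibility.

**Theorem 3.1.** *Let $X$ and $X'$ both have law $\mu$, with an arbitrary joint law. Every network satisfies*
$$\mathbb E\big|f(X)-\mathbb E[f(X')\mid X]\big|\le\sum_{u\text{ source}}\Phi_u\,\mathbb E\big|\langle w_u,\,X-\mathbb E[X'\mid X]\rangle\big| .$$

**Theorem 3.2.** *In the Gaussian and product settings, every network satisfies the following.*

*(a) For every $\delta\in(0,1]$, $\|f-T_\delta f\|_1\le\delta\,r_1$.*

*(b) For every integer $m\ge1$, $\|f^{\ge m}\|_2\le4\,r_2\,m^{-3/4}$.*

*(c) If $|f|\le1$, $r_1\le r$ and $\varepsilon\in(0,1)$, there is a function $p$ of degree at most $\frac{2r}{\varepsilon}\log\frac2\varepsilon$ with $\|p\|_2\le1$ and $\|f-p\|_1\le\varepsilon$.*

The constant in (a) is optimal, since equality holds for a single source. The exponent in (b) is optimal too. Indeed, for even $j\ge2$, the squared Hermite coefficient of the ReLU is $((j-3)!!)^2/(2\pi\,j!)$, which is of order $j^{-5/2}$.

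*Sketch of proof.* Details are in Appendices A to C.

**Known ingredients.** Peeling neurons off one at a time by a contraction inequality is the usual route to Rademacher bounds (Golowich et al., 2018; Gonon et al., 2024). Kato's inequality implies that taking the positive part of a compactly supported function does not increase the total mass of its Laplacian (Kato, 1972; Brezis and Ponce, 2008). Smoothing a function before truncating its spectrum is a known way to get $L^1$ approximations (Feldman et al., 2017).

**New ingredients.** The quantity that we peel is the seminorm $\mathbb E|h(X)-\mathbb E[h(X')\mid X]|$. Any loss per neuron would become exponential in the depth, so the contraction must have constant one. An order statistic is a difference of two convex functions, and treating them separately loses a constant factor. This loss disappears because their subgradients are nested. For (b), we combine (a) with a pointwise bound of size $\sqrt\delta$ whose fluctuations are only of size $\delta$.

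**Remark 3.1 (Lipschitz continuity is not enough).** On $\{\pm1\}^s$, let $t=(s+\sum_ix_i)/2$. Applying $t\mapsto|t-1|$ a total of $s$ times gives $t+s$ modulo $2$. If the absolute value were an allowed activation, parity would thus have $r_2=\sqrt s$, whereas Theorem 4.1 gives $r_2\ge s$. No argument that only uses the Lipschitz constant of the activations can yield our results.

### 3.2 What does this imply for agnostic learning?

Consider a loss $\ell(\hat y,y)\ge0$ that is convex and $1$-Lipschitz in $\hat y$, with $\ell(\mathrm{clip}(\hat y),y)\le\ell(\hat y,y)$. Examples are the hinge loss with labels $\pm1$, and the absolute loss with labels in $[-1,1]$. Write $\mathcal L(h):=\mathbb E\,\ell(h(X),Y)$ and assume $\mathcal L(0)<\infty$. The label $Y$ may depend on $X$ in any way.

**Theorem 3.3.** *Let $\mu$ be the standard Gaussian law or a known product law on $\{\pm1\}^d$. Let $r>0$, $\varepsilon\in(0,1)$ and $m=\lfloor\frac{2r}\varepsilon\log\frac2\varepsilon\rfloor$. There is an algorithm that uses $(d+1)^{O(m+1)}\varepsilon^{-2}$ samples and arithmetic operations, and returns $h$ with*
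$$\mathbb E\,\mathcal L(h)\le\inf_f\mathcal L(f)+2\varepsilon .$$
*The infimum is over all networks with $r_1\le r$, of any architecture.*

The algorithm is polynomial regression, as in Kalai et al. (2008), see Appendix D. Theorem 4.2 below gives a nearly matching lower bound.

## 4 Parities

In this section, $\mu$ is uniform on $\{\pm1\}^d$. For a nonempty set $S$ of size $s$, write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat h(S)=\mathbb E[h\chi_S]$.

**Two hidden layers are already optimal for parities.**

**Theorem 4.1.** *Every network satisfies $|\hat f(S)|\le r_1/s$. Conversely, $\chi_S$ is computed by a ReLU network of depth two with $r_1=s$ and $r_2\le\sqrt2\,s$, and by a network with one hidden layer with $r_2\le2\sqrt2\,s$.*

In particular, the minimum of $r_1$ over all networks with $\chi_Sf\ge1$ on the cube is exactly $s$.

**The learning exponent is optimal up to $\log(1/\varepsilon)$.** A statistical query of tolerance $\tau$ is a function $\phi(x,y)\in[-1,1]$. It is answered by any number within $\tau$ of $\mathbb E\phi(X,Y)$.

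**Theorem 4.2.** *Let $r\ge1$, $\varepsilon\in(0,1/4]$ and $s=\lfloor r/(2\varepsilon)\rfloor\le d$. Suppose that an algorithm makes $Q$ statistical queries of tolerance $\tau$. Suppose that, for every law of the labels in $\{\pm1\}$, it reaches with probability at least $1/2$ an absolute loss within $\varepsilon$ of the best network with $r_1\le r$. Then*
$$Q\tau^{-2}+\varepsilon^{-2}\ge\tfrac12\tbinom ds .$$

For $s\le\sqrt d$, the right-hand side is at least $\frac12d^{s/2}$. For fixed $\varepsilon$, the optimal exponent in this range is therefore linear in $r$. The same proof applies to the class $r_2\le\sqrt2\,r$.

**Minimum-norm interpolation needs about $s^2d$ samples.** Let $X_1,\dots,X_n$ be independent uniform points labelled by $\chi_S$. Let $\mathcal C$ be any class of networks that contains all those with one hidden layer. Let $f_n\in\mathcal C$ interpolate the sample, with $r_2$ at most twice the infimum over the interpolants in $\mathcal C$. Define
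$$\mathrm{err}(f_n):=\|\mathrm{clip}\circ f_n-\chi_S\|_1 .$$
The zero predictor has error $1$.

**Theorem 4.3.** *Let $d$ exceed a universal constant, and let $n\ge d$.*

*(a) If $n\le d^3$, then with probability at least $1-d^{-2}$,*
$$\mathrm{err}(f_n)\ge1-C(\log d)^{28}\sqrt{\frac n{s^2d}} .$$

*(b) If the networks in $\mathcal C$ have depth at most $D$ and no pooling neuron, then*
$$\mathbb E\,\mathrm{err}(f_n)\le C\sqrt{\frac{s^2(d+D\log n)}n} .$$

For the full parity and ReLU networks of any depth up to $d$, the threshold is thus $\tilde\Theta(d^3)$. By (a), neither greater depth nor pooling lowers it. In comparison, Gaussian elimination learns any parity from $O(d)$ samples.

## 5 Conclusion

**Contribution.** At a given path-norm, depth, skip connections and pooling do not change the worst-case spectral decay of a ReLU network, and they change the cost of a parity by at most a constant factor. This determines, up to logarithms, the exponent of agnostic learning and the sample complexity of minimum-norm interpolation on parities.

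**Remaining gaps.** 1) Theorems 3.3 and 4.2 differ by a factor $\log(1/\varepsilon)$ in the exponent. 2) The logarithms in Theorem 4.3 are not optimized. 3) If the first layer is measured in $\ell^1$ norm, our results only place the cost of a parity between $s$ and $\sqrt2\,s^{3/2}$. 4) The bounds are informative only for moderate path-norms, and those of trained networks can be very large (Gonon et al., 2024).

**Other activations.** Positive homogeneity is not used in Section 3. Its theorems, and the lower bound of Theorem 4.1, also hold for leaky ReLU, softplus, tanh and logistic neurons, see Lemma A.1.

# Supplementary material

## A A contraction lemma for the drift

**Definition A.1.** A function $g:\mathbb R^K\to\mathbb R$ is *admissible* if $g=G-H$, where $G$ and $H$ are convex and have Borel subgradients $\alpha(t)\in\partial G(t)$ and $\beta(t)\in\partial H(t)$ such that
$$0\le\beta_j(t)\le\alpha_j(t)\le1\qquad\text{for all }t\text{ and }j .$$

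The functions $G$ and $H$ are then Lipschitz.

**Lemma A.1.** *Order statistics are admissible. So are the identity, ReLU, leaky ReLU, softplus, tanh and logistic functions.*

*Proof.* For the $k$-th largest coordinate, let
$$G(t)=\max_{|J|=k}\sum_{j\in J}t_j,\qquad H(t)=\max_{|J|=k-1}\sum_{j\in J}t_j .$$
Sort the coordinates in decreasing order, breaking ties by index. Take $\alpha(t)$ and $\beta(t)$ to be the indicator vectors of the first $k$ and the first $k-1$ coordinates.

The identity, ReLU, leaky ReLU and softplus are convex with slopes in $[0,1]$, so $H=0$ works.

For tanh and the logistic function, $g'$ takes values in $[0,1]$, increases up to $0$ and decreases afterwards. Then $\alpha(t)=g'(\min(t,0))$ and $\beta=\alpha-g'$ are non-decreasing, and $0\le\beta\le\alpha\le1$. Take $G$ and $H$ to be suitable primitives. ∎

Fix $(X,X')$ as in Theorem 3.1. For $h\in L^1(\mu)$, define
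$$\Delta h:=\mathbb E[h(X')\mid X]-h(X),\qquad N(h):=\mathbb E|\Delta h| .$$
Then $N$ is a seminorm that vanishes on constants. Since $X$ and $X'$ have the same law, $\mathbb E\Delta h=0$. Writing $t_-=\max(-t,0)$, we get
$$N(h)=2\,\mathbb E(\Delta h)_- .\tag{1}$$

**Lemma A.2.** *If $g$ is admissible and $f_1,\dots,f_K\in L^1(\mu)$, then*
$$N\big(g(f_1,\dots,f_K)\big)\le\sum_{j=1}^KN(f_j).$$

*Proof.* Let $F=(f_1,\dots,f_K)$, $a=\alpha(F(X))$ and $c=\beta(F(X))$. Define
$$D_G:=\Delta(G\circ F)-\sum_ja_j\Delta f_j,\qquad D_H:=\Delta(H\circ F)-\sum_jc_j\Delta f_j .$$
By convexity, $G(F(X'))-G(F(X))\ge\langle a,F(X')-F(X)\rangle$. Since $a$ is a bounded function of $X$, conditioning on $X$ gives $D_G\ge0$. Similarly, $D_H\ge0$. Moreover,
$$\Delta(g\circ F)=\sum_j(a_j-c_j)\Delta f_j+D_G-D_H .$$
Since $a_j\ge c_j$, this implies
$$\big(\Delta(g\circ F)\big)_-\le\sum_j(a_j-c_j)(\Delta f_j)_-+D_H .$$
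Since $\mathbb E\Delta(H\circ F)=0$ and $c_j\ge0$,
$$\mathbb ED_H=-\mathbb E\sum_jc_j\Delta f_j\le\mathbb E\sum_jc_j(\Delta f_j)_- .$$
The terms in $c_j$ cancel when the last two displays are combined, which leaves
$$\mathbb E\big(\Delta(g\circ F)\big)_-\le\mathbb E\sum_ja_j(\Delta f_j)_-\le\sum_j\mathbb E(\Delta f_j)_- .$$
We conclude by (1). ∎

## B Peeling argument (Theorem 3.1)

**Lemma B.1.** *Suppose that numbers $n_v$ satisfy $n_v\le\sum_{u\to v}|\theta^{u\to v}|\,n_u$ for every neuron $v$ that is not a source. Then $n_{\mathrm{output}}\le\sum_{u\text{ source}}\Phi_un_u$.*

*Proof.* Let $\Phi_{u,v}$ be the total absolute weight of the paths from a source $u$ to $v$, with $\Phi_{u,u}=1$. If $v$ is not a source, splitting the paths according to their last edge gives $\Phi_{u,v}=\sum_{v'\to v}|\theta^{v'\to v}|\,\Phi_{u,v'}$. By induction along a topological order, $n_v\le\sum_u\Phi_{u,v}n_u$ for every $v$. ∎

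*Proof of Theorem 3.1.* Every neuron is a Lipschitz function of $x$, hence integrable. Since $N$ is a seminorm that vanishes on constants, Lemmas A.1 and A.2 give $N(v)\le\sum_{u\to v}|\theta^{u\to v}|N(u)$ for each type of neuron. Apply Lemma B.1 with $n_v=N(v)$. For a source, $\Delta u=\langle w_u,\mathbb E[X'\mid X]-X\rangle$. ∎

All activations are $1$-Lipschitz in each argument. Lemma B.1 thus also applies to $n_v=|v(x)-v(x')|$, and gives
$$|f(x)-f(x')|\le\sum_{u\text{ source}}\Phi_u\,|u(x)-u(x')| .\tag{2}$$

## C Details for the spectral bounds (Theorem 3.2)

**Part (a).** In both settings, $X-\mathbb E[X'\mid X]=\delta(X-\mathbb EX)$. Apply Theorem 3.1.

**Part (b).** For a source $u$, let
$$\sigma_u:=\|u-\mathbb Eu\|_2,\qquad B_u(x):=\mathbb E\big[\,|u(X)-u(X')|\;\big|\;X=x\big].$$
We claim that
$$\mathbb EB_u\le\sqrt{2\delta}\,\sigma_u,\qquad\mathrm{Var}(B_u)\le\delta^2\sigma_u^2 .\tag{3}$$
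The covariance of $u(X)$ and $u(X')$ is $(1-\delta)\sigma_u^2$. Hence $\mathbb E(u(X)-u(X'))^2=2\delta\sigma_u^2$, which gives the first bound.

In the Gaussian setting, $u(X)-u(X')$ is the sum of $\delta(u(X)-\mathbb Eu)$ and a variable independent of $X$. So $B_u$ is a $\delta$-Lipschitz function of $u$, which gives the second bound.

In the product setting, $B_u(x)=\mathbb E|\sum_i\xi_iw_{u,i}(x_i-\tilde X_i)|$, where the $\xi_i$ are independent Bernoulli variables of mean $\delta$. Replacing $x_i$ by $x_i'$ changes $B_u$ by at most $\delta|w_{u,i}||x_i-x_i'|$. The Efron–Stein inequality gives
$$\mathrm{Var}(B_u)\le\delta^2\sum_iw_{u,i}^2\mathrm{Var}(X_i)=\delta^2\sigma_u^2 .$$
This proves (3).

Let $e=f-T_\delta f$ and $R=\sum_u\Phi_u(B_u-\mathbb EB_u)$. By (2) and (3), $|e|\le\sqrt{2\delta}\,r_2+R$ pointwise, and $\|R\|_2\le\delta r_2$. Multiply by $|e|$, integrate, and use (a):
$$\|e\|_2^2\le\sqrt2\,\delta^{3/2}r_2^2+\delta r_2\|e\|_2 .$$
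For nonnegative numbers, $t^2\le A+Bt$ implies $t\le\sqrt A+B$. Hence $\|e\|_2\le(2^{1/4}+1)\,r_2\,\delta^{3/4}$.

Take $\delta=1/m$. For $j\ge m$, we have $1-(1-\delta)^j\ge1-\exp(-1)>0.63$. Therefore $0.63\,\|f^{\ge m}\|_2\le\|e\|_2\le2.2\,r_2\,m^{-3/4}$, which proves (b).

**Part (c).** Let $\delta=\min(1,\varepsilon/(2r))$ and $m=\lfloor\frac{2r}\varepsilon\log\frac2\varepsilon\rfloor$. Define $p=\sum_{j\le m}(1-\delta)^jf_j$. Then $\|p\|_2\le\|f\|_2\le1$, and
$$\|f-p\|_1\le\|f-T_\delta f\|_1+\|T_\delta f-p\|_2\le\delta r+(1-\delta)^{m+1} .$$
The first term is at most $\varepsilon/2$. The second vanishes if $\delta=1$, and is at most $\exp(-\delta(m+1))\le\varepsilon/2$ otherwise. ∎

## D Details for agnostic learning (Theorem 3.3)

Let $\Psi(x)\in\mathbb R^M$ list the usual orthonormal basis of the polynomials of degree at most $m$ in $L^2(\mu)$. Then $M\le(d+1)^m$ and $\mathbb E|\Psi(X)|^2=M$. The function $J(c):=\mathcal L(\langle c,\Psi\rangle)$ is convex.

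Run $n=\lceil M/\varepsilon^2\rceil$ steps of stochastic subgradient descent, with $c_1=0$ and $c_{t+1}=c_t-\eta\gamma_t$. Here $\eta=(nM)^{-1/2}$, and $\gamma_t$ is a subgradient at $c_t$ of the loss on a fresh sample, so that $\mathbb E|\gamma_t|^2\le M$. Return $h=\langle\bar c,\Psi\rangle$, where $\bar c$ is the average of $c_1,\dots,c_n$. This has the stated cost.

Fix $c$ with $|c|\le1$. Expanding $|c_{t+1}-c|^2$ and using convexity gives
$$2\eta\,\big(\mathbb EJ(c_t)-J(c)\big)\le\mathbb E|c_t-c|^2-\mathbb E|c_{t+1}-c|^2+\eta^2M .$$
Summing over $t$ yields $\mathbb EJ(\bar c)\le J(c)+\sqrt{M/n}\le J(c)+\varepsilon$.

Now let $f$ be a network with $r_1\le r$. Apply Theorem 3.2(c) to $\mathrm{clip}\circ f$, and let $c$ be the coefficient vector of $p$. Then $|c|\le1$ and $J(c)\le\mathcal L(\mathrm{clip}\circ f)+\varepsilon\le\mathcal L(f)+\varepsilon$. ∎

## E Details on parities (Theorems 4.1 and 4.2)

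*Proof of Theorem 4.1.* **Lower bound.** By Theorem 3.2(a),
$$\big(1-(1-\delta)^s\big)\,|\hat f(S)|=\big|\mathbb E[(f-T_\delta f)\chi_S]\big|\le\delta r_1 .$$
Divide by $\delta$ and let $\delta\to0$.

**Construction.** Assume $S=\{1,\dots,s\}$. Let $z=x_1+\dots+x_s$, and let $b=1$ if $s$ is even and $b=0$ otherwise. Since $z+b$ is an odd integer, $g:=\mathrm{clip}(z+b)$ equals the sign of $z+b$. Thus
$$\tfrac12\big(g(1,x_2,\dots)-g(-1,x_2,\dots)\big)=\mathbb 1\{x_2+\dots+x_s+b=0\}.$$
Let $\pi_s>0$ be the probability of this event. On this event, the product $x_2\cdots x_s$ is constant. Therefore $\hat g(\{1\})=\pi_s$ and $|\hat g(S)|=\pi_s$. Moreover $gz=|z|$, so by symmetry $\mathbb E|z|=s\pi_s$.

As in Ardeshir et al. (2023), we average over sign changes. With $\odot$ the coordinatewise product,
$$\chi_S(x)=\frac1{2^s\,\hat g(S)}\sum_{\sigma\in\{\pm1\}^s}\chi_S(\sigma)\,g(\sigma\odot x).$$
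This is a network of depth two with $r_1=\mathbb E|z|/\pi_s=s$ and $r_2=\sqrt s/\pi_s$. Khintchine's inequality $\mathbb E|z|\ge\sqrt{s/2}$ (Szarek, 1976) gives $r_2\le\sqrt2\,s$. Writing instead
$$\mathrm{clip}(t)=\mathrm{ReLU}(t+1)-\mathrm{ReLU}(t-1)-1\tag{4}$$
gives one hidden layer and doubles the norm. ∎

*Proof of Theorem 4.2.* Let $Y=\chi_S(X)$ with $|S|=s$. By Theorem 4.1, $(r/s)\chi_S$ is a network with $r_1=r$. Since $s\ge\lfloor2r\rfloor\ge r$, its loss is $1-r/s\le1-2\varepsilon$. We may assume that the output $h$ is clipped. Its loss is then $1-\hat h(S)$, so success requires $\hat h(S)\ge\varepsilon$.

The rest is the argument of Blum et al. (1994). Write a query as $\phi_0(x)+y\phi_1(x)$, with $|\phi_1|\le1$. Let the oracle answer $\mathbb E\phi_0$ whenever this answer is valid. By Parseval's identity, it is invalid for at most $\tau^{-2}$ sets $S$.

Fix the random seed of the algorithm. For all but $Q\tau^{-2}$ sets $S$, it receives the same answers and returns the same $h$. This $h$ succeeds for at most $\varepsilon^{-2}$ sets, again by Parseval's identity. Averaging over the seed proves the claim. ∎

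## F Details on minimum-norm interpolation (Theorem 4.3)

The next lemma is a variant, with exact interpolation, of the memorization theorem of Bubeck et al. (2020). The use of a high-degree polynomial kernel comes from their work.

**Lemma F.1.** *Let $d$ exceed a universal constant, and let $d\le n\le d^3$. With probability at least $1-d^{-2}$, every $y\in[-1,1]^n$ is interpolated at $X_1,\dots,X_n$ by a network with one hidden layer and $r_2\le C(\log d)^{28}\sqrt{n/d}$.*

*Proof.* **Step 1: the kernel matrices are close to the identity.** Let $\kappa_{ij}=\langle X_i,X_j\rangle/d$ and $\eta=4\sqrt{\log d/d}$. For $i\ne j$, Hoeffding's inequality gives $\mathbb P(|\kappa_{ij}|>\eta)\le2d^{-8}$. With probability at least $1-d^{-2}$, we thus have $|\kappa_{ij}|\le\eta$ for all $i\ne j$. Fix such a sample.

For large $d$, we have $\eta\le1$ and $n\eta^7\le1/2$. The symmetric matrices $A_7=(\kappa_{ij}^7)$ and $A_8=(\kappa_{ij}^8)$ are then within $1/2$ of the identity in the $\ell^\infty$ operator norm, hence also in the spectral norm. Let $\beta=A_8^{-1}y$. Then $\max_j|\beta_j|\le2$.

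**Step 2: the labels are an average of products of linear forms.** Let $g_1,\dots,g_7$ be independent with law $\mathcal N(0,I/d)$. Define
$$q(x)=\prod_{l=1}^7\langle g_l,x\rangle,\qquad g_8=\frac1{\sqrt{nd}}\sum_j\beta_j\,q(X_j)\,X_j .$$
Since $\mathbb E\,q(X_i)q(X_j)=\kappa_{ij}^7$, we have
$$y_i=\sqrt{n/d}\;\mathbb E\prod_{l=1}^8\langle g_l,X_i\rangle .\tag{5}$$
The same identity gives $\mathbb E|g_8|^2=\beta^\top A_8\beta/n\le2$, and
$$\mathbb E\langle g_8,X_i\rangle^2\le\frac dn\cdot\frac32\sum_j\beta_j^2\kappa_{ij}^2\le\frac{6d}n(1+n\eta^2)\le C\log d .$$
For $l\le7$, $\mathbb E|g_l|^2=\mathbb E\langle g_l,X_i\rangle^2=1$.

Let $B=\max_{l,i}|\langle g_l,X_i\rangle|$. Each of these $8n$ inner products is a polynomial of degree at most $7$ in Gaussian variables. By hypercontractivity (O'Donnell, 2014), its $L^p$ norm is at most $p^{7/2}$ times its $L^2$ norm, for $p\ge2$. Taking $p=14\log d$,
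$$(\mathbb EB^{14})^{1/14}\le(8n)^{1/p}\,p^{7/2}\sqrt{C\log d}\le C(\log d)^4 .\tag{6}$$

**Step 3: products are mixtures of ReLUs.** For independent uniform signs $\epsilon_l$, and for $|t|\le8B$, we have
$$\prod_{l=1}^8t_l=\frac1{8!}\,\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_8\Big(\sum_l\epsilon_lt_l\Big)^8\Big],\qquad t^8=\int_0^{8B}56\,b^6\big[\mathrm{ReLU}(t-b)+\mathrm{ReLU}(-t-b)\big]\,db .$$
Substituting both identities in (5) gives a finite positive measure $\nu$ on triples $(a,w,b)$, with $a\in\{\pm1\}$ and $b\ge0$, such that
$$y_i=\int a\,\mathrm{ReLU}(\langle w,X_i\rangle-b)\,d\nu\qquad\text{for every }i .$$
Here $w=\pm\sum_l\epsilon_lg_l$. By Cauchy–Schwarz and (6),
$$\int|w|\,d\nu\le C\sqrt{n/d}\;\mathbb E\Big[B^7\sum_l|g_l|\Big]\le C(\log d)^{28}\sqrt{n/d}.$$

Finally, the mean of an integrable random vector of $\mathbb R^{n+1}$ is a finite convex combination of its values. Apply this to the $n$ integrands together with $|w|$, after normalizing $\nu$. This gives a finite network with the same values on the sample and the same norm. ∎

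*Proof of Theorem 4.3(a).* Let $g=\mathrm{clip}\circ f_n$, so that $\mathrm{err}(f_n)=1-\hat g(S)$. On the event of Lemma F.1, $g$ is a network with $r_1\le r_2\le C(\log d)^{28}\sqrt{n/d}$. Theorem 4.1 gives $\hat g(S)\le r_1/s$. ∎

*Proof of Theorem 4.3(b).* We follow the peeling of Golowich et al. (2018), with a discretization of the biases. Since the error is at most $2$, we may assume $D<n$.

**Step 1: normalized classes.** Let $\sigma_b(t)=\mathrm{ReLU}(t+b)-\mathrm{ReLU}(b)$. This function vanishes at $t=0$, and it is $1$-Lipschitz in $t$ and in $b$. Define classes of functions on $[-1,1]^d$ by
$$\mathcal F_0=\{\langle w,\cdot\rangle:|w|\le1\},\qquad\mathcal F_{t+1}=\mathrm{conv}\{\pm\sigma_b\circ h:h\in\mathcal F_t,\ b\in\mathbb R\}.$$
Their members vanish at $0$ and are bounded by $\sqrt d$. On $[-\sqrt d,\sqrt d]$, $\sigma_b$ is the identity for $b\ge\sqrt d$ and is zero for $b\le-\sqrt d$. So the classes are nested, and only $|b|\le\sqrt d$ matters.

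For $r>0$, we have $\mathrm{ReLU}(c+rh)=\mathrm{ReLU}(c)+r\,\sigma_{c/r}(h)$. By induction on the neurons, a network without pooling, of depth at most $t$ and with $r_2\le r$, belongs to $f(0)+r\mathcal F_t$.

By Theorem 4.1, $f_n$ has $r_2\le6s$. By (4), $g=\mathrm{clip}\circ f_n$ belongs to $g(0)+12s\,\mathcal F_{D+1}$, with $|g(0)|\le1$.

**Step 2: symmetrization.** Since $g$ interpolates the sample,
$$\mathrm{err}(f_n)=\frac1n\sum_i(\chi_Sg)(X_i)-\mathbb E[\chi_Sg].$$
Let $Z_t=\sup_{h\in\mathcal F_t}\sum_i\epsilon_ih(X_i)$, with independent uniform signs $\epsilon_i$. Symmetrization gives
$$\mathbb E\,\mathrm{err}(f_n)\le n^{-1/2}+\frac{24s}n\,\mathbb EZ_{D+1}.\tag{7}$$

**Step 3: peeling.** We use the contraction inequality of Ledoux and Talagrand (1991, Equation (4.20)). For a bounded set $A\subset\mathbb R^n$, a $1$-Lipschitz $\varphi$ with $\varphi(0)=0$, and $\lambda>0$, it states that
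$$\mathbb E\exp\Big(\lambda\sup_{a\in A}\sum_i\epsilon_i\varphi(a_i)\Big)\le\mathbb E\exp\Big(\lambda\sup_{a\in A}\sum_i\epsilon_ia_i\Big).$$
Restrict $b$ to a $1/n$-net of $[-\sqrt d,\sqrt d]$ with at most $2n^2$ points. This lowers $Z_{t+1}$ by at most $1$. Summing over the net and the two signs gives
$$\mathbb E\exp(\lambda Z_{t+1})\le4n^2\exp(\lambda)\,\mathbb E\exp(\lambda Z_t).$$
Moreover $Z_0=|\sum_i\epsilon_iX_i|$. A $1/2$-net of the sphere with at most $5^d$ points gives $\mathbb E\exp(\lambda Z_0)\le5^d\exp(2\lambda^2n)$. By Jensen's inequality,
$$\mathbb EZ_t\le t+\frac{d\log5+t\log(4n^2)}\lambda+2\lambda n .$$
Optimize over $\lambda$ with $t=D+1\le n$, and substitute in (7). ∎

## G Related works

**Curvature of deep networks.** Neumayer et al. (2023) bound the second-order total variation of univariate norm-constrained ReLU networks. Nakhleh and Nowak (2026) show that depth saturates in one variable, and deduce restrictions on oscillations along lines. Theorem 3.1 is a counterpart of these facts for arbitrary stationary pairs. It is dimension-free, applies to discrete inputs, and covers pooling.

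**Contraction for pooling.** Gonon et al. (2024) prove a contraction lemma for order statistics in Rademacher averages, and use it to bound the generalization error. Lemma A.2 concerns a different functional and has a different proof.

**Learning deep networks.** Goel et al. (2017) learn over arbitrary distributions on the unit sphere, with a cost that grows quickly with the depth. Our inputs have norm of order $\sqrt d$, so rescaling them to the sphere would make the exponent grow with $d$. Chen et al. (2021) treat Gaussian inputs with noiseless labels, in time exponential in the size of the network. Diakonikolas et al. (2024) use label queries. From random examples with arbitrary labels, the classical Gaussian bound has exponent $(\Lambda/\varepsilon)^2$ for $\Lambda$-Lipschitz functions. That bound remains preferable when $\Lambda$ is much smaller than the path-norm.
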